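\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\se}{\mathrm{se}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{Harmless Linearity:\\ Learning Instruments with Convex Weights in Nonparametric IV Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the structural function is nonlinear, linear IV estimates a weighted
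average of its slopes. The weights can be negative, even with the optimal
instrument. We show that a learned first stage can remove this defect. An
instrument with positive weights exists whenever every monotone transformation
of the treatment is, in a uniform sense, predictable from the excluded variables.
This holds on an open and dense set of first stages, whereas any weighting fixed
in advance is available only on a meagre set. The best such instrument is the
prediction of the \emph{least predictable} transformation of the treatment with
slope at least one. We give a split-sample estimator that learns it and is
$\sqrt N$-normal around a convex average of structural slopes. It needs no
completeness, no source condition, no monotone first stage, and no rate of
convergence. Its confidence interval is uniformly valid for every learner and
every instrument strength. When the structural function is linear, no procedure
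with the same guarantee gives tighter confidence bounds, and our condition is
necessary for $\sqrt N$ inference on a neighborhood of first stages. With
nonparametric covariates, $N^{-1/4}$ rates for ordinary regressions suffice.
\end{abstract}

\section{Introduction}

Linear regression can be defended without believing that the conditional mean is
linear. The least squares slope is an average of the slopes of the conditional
mean with nonnegative weights (Yitzhaki, 1996). Linear instrumental variables
(IV) has no such defense. If $Y=g(D)+U$ and $\E[U\mid W]=0$, the IV estimand can
be negative although $g$ is strictly increasing and $W$ is strong.

Chen, Chen and Lewis (2020) meet this problem when they propose to learn the
first stage by machine and keep the second stage linear. Their estimator is
attractive because it is efficient with no rate condition on the learner. In
their Appendix B they ask whether the linear second stage has a nonparametric
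interpretation like that of least squares. They find that two-stage least squares
(TSLS) need not give a convex average, and that the optimal instrument
$\E[D\mid W]$ need not give the best linear approximation. The usual alternative
is to estimate $g$ by nonparametric IV (NPIV). That problem is ill-posed, and the
best rates can be logarithmic (Chen and Reiss, 2011). Even a single weighted
average of slopes is regularly $\sqrt N$-estimable only if the weights satisfy a
range, or source, condition (Severini and Tripathi, 2012).

This paper shows that the least squares property can be recovered by changing
what the first stage is asked to learn. The weights of an instrument depend only
on the distribution of $(D,W)$. They can therefore be constrained to be
nonnegative, and the constraint can be checked on held-out data. Matching given
weights means solving an ill-posed equation. Making them positive means solving
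inequalities, and the solution set of these inequalities typically has an
interior. A learner that is merely consistent will find it.

We obtain four results. First, we characterize when an instrument with
nonnegative weights exists and find the best one (Theorem~\ref{thm:dual}). Such
instruments exist on an open and dense set of first stages, on which the weights
can even be brought within any prescribed factor $1\pm\epsilon$ of the least
squares weights (Theorem~\ref{thm:generic}). Second, we construct a linear IV
estimator whose $t$-statistic is uniformly valid for a convex average of slopes
(Theorem~\ref{thm:valid}) and which converges at rate $\sqrt N$ however ill-posed
the NPIV problem is (Theorem~\ref{thm:rate}). Third, we prove a matching lower
bound over all procedures (Theorem~\ref{thm:lower}). For discrete or censored
treatments the conclusion is especially simple: $\sqrt N$ inference is possible if
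and only if no nonconstant monotone function of the treatment is mean independent
of the instrument (Corollary~\ref{cor:iff}). Fourth, we allow covariates to enter
$g$ nonparametrically, so that no identification comes from their functional
form (Theorem~\ref{thm:cov}).

\paragraph{Related Literature.}
The formula for the weights is classical. See Angrist and Imbens (1995), Yitzhaki
(1996), Angrist, Graddy and Imbens (2000), Lochner and Moretti (2015), and
Koles\'ar and Plagborg-M{\o}ller (2025). That literature takes the instrument as
given and signs the weights through monotonicity or positive dependence in the
first stage. The closest work on ill-posedness is Chetverikov and Wilhelm (2017).
They show that if $D$ is stochastically increasing in a scalar $W$, the inverse
problem is well-posed on monotone functions and the sign of a monotone effect is
identified. They ask whether that assumption is needed, a question we return to
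in Section~\ref{sec:disc}.

Results on $\sqrt N$ inference for NPIV functionals fix the functional and impose
a range condition, together with rate conditions (Santos, 2011; Escanciano and Li,
2021; Bennett et al., 2022). Lin and Syrgkanis (2026) avoid source conditions
for a different goal, a direction of policy improvement. Choosing the weights of
an estimand for precision is an idea from settings with exogenous treatments
(Crump et al., 2009; Hines, Diaz-Ordaz and Vansteelandt, 2026). Inference on a
target chosen with a training sample follows Hubbard, Kherad-Pajouh and van der
Laan (2016). Yu (2026) studies such targets for machine-learned instruments in a
random coefficient model, where convexity rests on an untestable condition. Our
lower bound uses the least favorable subproblem argument for convex classes, as
in Donoho (1994) and Armstrong and Koles\'ar (2018). Our genericity result is in
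the spirit of those for completeness (Andrews, 2017), but the set we find is also
open. We know of no earlier result that delivers $\sqrt N$ inference on a convex
average of slopes without a monotone first stage or a range condition.

\section{Main theoretical results}

We observe $N$ independent copies of $(Y,D,W)$. The treatment $D\in[0,1]$ is
nondegenerate and may be continuous, discrete or mixed. The excluded variable $W$
takes values in a separable metric space. The model is
\begin{equation}\label{eq:model}
Y=g(D)+U,\qquad \E[U\mid W]=0,
\end{equation}
with $g$ absolutely continuous on $[0,1]$. We do not assume that $g$ is
identified. Write $\norm\cdot$ for the $L^2$ norm, $T\psi=\E[\psi(D)\mid W]$, and
$\tilde h=h-\E h$. Let $F$ be the distribution function of $D$, and let
$v=F(1-F)$. Integrals without limits are over $[0,1]$.

An instrument is a function $h\in L^2(W)$. Its \emph{weights} are the
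right-continuous function
\[
w_h(t)=\cov\big(h(W),\one\{D>t\}\big)=v(t)\big(\E[h\mid D>t]-\E[h\mid D\le t]\big).
\]
By Fubini's theorem, $\cov(h,\psi(D))=\int w_h\psi'$ for absolutely continuous
$\psi$. Hence the linear IV estimand is
\begin{equation}\label{eq:weights}
\frac{\cov(h,Y)}{\cov(h,D)}=\frac{\int w_h\,g'}{\int w_h}.
\end{equation}
We call $h$ a \emph{convex instrument} if $w_h\ge0$ and $\int w_h>0$. The
adjective refers to the average in \eqref{eq:weights}. We say that $h$ has
\emph{margin} $\lambda$ if $w_h\ge\lambda v$.

\subsection{No covariates}

We begin with the population problem. Let $\cM$ be the set of nondecreasing
Lipschitz functions on $[0,1]$. For $\psi\in\cM$ and an independent copy $D'$ of
$D$, put $G(\psi)=\frac12\E|\psi(D)-\psi(D')|=\int v\psi'$. Let $\omega(W)$ be a
weight function bounded away from zero and infinity. The leading choices are
$\omega=1$ and $\omega=\sigma^2$, where $\sigma^2(W)=\E[U^2\mid W]$. Define
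\begin{equation}\label{eq:defs}
\kappa=\inf_{\psi\in\cM,\ G(\psi)=1}\norm{T\psi-\E\psi},
\qquad
I_\omega=\inf_{\phi\in\cM,\ \phi'\ge1}\E\left[\frac{(T\phi)^2}{\omega}\right].
\end{equation}
Ordinary relevance says that $D$ is predictable from $W$. The condition
$\kappa>0$, which we call \emph{monotone relevance}, says the same of every
monotone transformation of $D$. The infimum in $I_\omega$ includes the choice of
an additive constant. If it were restricted to $\phi'=1$, then $I_{\sigma^2}$
would be the information for the slope in the linear model (Chamberlain, 1987).

\begin{theorem}\label{thm:dual}
\begin{enumerate}
\item[(a)] A convex instrument exists if and only if $I_\omega>0$. In that case,
along any minimizing sequence in \eqref{eq:defs}, $T\phi_k/\omega$ converges in
$L^2$ to a convex instrument $h^\star$ with $\E h^\star=0$ and
$\E[\omega h^{\star2}]=\E[h^\star D]=I_\omega$. It attains
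\[
\min_{h\text{ convex}}\frac{\E[\omega\tilde h^2]}{\cov(h,D)^2}=\frac1{I_\omega}.
\]
\item[(b)] The largest margin of an instrument with $\norm h\le1$ is $\kappa$.
When $\kappa>0$ it is attained by an instrument $h^\circ$ in the closure of
$\{T\psi-\E\psi:\psi\in\cM\}$.
\item[(c)] Suppose $D$ has atoms at $0$ and $1$. Then $\kappa=0$ if and only if
some bounded monotone $\psi$ has $\psi(D)$ nondegenerate and $T\psi$ constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use the inner product $\langle a,b\rangle_\omega=\E[\omega ab]$. The closure
of $\{T\phi/\omega:\phi\in\cM,\ \phi'\ge1\}$ is convex. It has a unique element
$h^\star$ of least norm, to which every minimizing sequence converges, and
$\norm{h^\star}_\omega^2=I_\omega$. The first-order condition is
$\E[h^\star\phi(D)]\ge I_\omega$ whenever $\phi'\ge1$. Take
$\phi(d)=d+s\psi(d)$ with $\psi\in\cM$. Setting $s=0$ gives
$\E[h^\star D]\ge I_\omega$, and letting $s\to\infty$ gives
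$\E[h^\star\psi(D)]\ge0$. Since $\cM$ contains all constants, $\E h^\star=0$.
Thus $\int w_{h^\star}\psi'\ge0$ for all $\psi\in\cM$, and $w_{h^\star}\ge0$ by
right continuity. Conversely, if $w_h\ge0$ then
\[
\cov(h,D)\le\int w_h\phi_k'=\langle\tilde h,T\phi_k/\omega\rangle_\omega
\to\langle\tilde h,h^\star\rangle_\omega\le\norm{\tilde h}_\omega I_\omega^{1/2}.
\]
Applied to $h^\star$, this gives $\E[h^\star D]=I_\omega$. All claims in (a)
follow.

(b) If $\norm h\le1$, $h$ has margin $\lambda$ and $G(\psi)=1$, then
$\lambda\le\int w_h\psi'\le\norm{T\psi-\E\psi}$. So $\lambda\le\kappa$. If
$\kappa>0$, let $\kappa h^\circ$ be the element of least norm in the closure of the
convex set $\{T\psi-\E\psi:\psi\in\cM,\ G(\psi)=1\}$. The first-order condition is
$\int w_{h^\circ}\psi'\ge\kappa\int v\psi'$, and so $w_{h^\circ}\ge\kappa v$.

(c) Here $v\ge v_0=P(D=0)P(D=1)$ on $[0,1)$. A minimizing sequence for $\kappa$,
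normalized by $\psi_k(0)=0$, is therefore bounded by $1/v_0$. By Helly's theorem a
subsequence converges pointwise to a monotone $\psi$. By bounded convergence,
$\E|\psi(D)-\psi(D')|=2$ and $\norm{T\psi-\E\psi}=\kappa$. For the converse, every
bounded nondecreasing function is an $L^2(F)$ limit of uniformly bounded members
of $\cM$: approximate it by a step function, and each step by a ramp.
\end{proof}

Part (c) is a much weaker requirement than bounded completeness, and it can hold
when $W$ is binary. We next ask how restrictive monotone relevance is for a
continuous treatment. Fix marginal laws such that $D$ has support $[0,1]$ and $W$
has infinite compact support. Let $\cR$ be the set of continuous, strictly positive
joint densities $r(d,w)$ with these marginals, taken with respect to the product
of the marginals. With the uniform norm, $\cR$ is a Baire space. Let
$w_{\rm LS}(t)=\cov(D,\one\{D>t\})$. These weights give the slope of the best
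linear approximation to $g$.

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item[(a)] The set $\{\kappa>0\}$ is open and dense in $\cR$. Every other point
of $\cR$ is a limit of first stages under which $T\phi=0$ for some $\phi\in\cM$
with $\phi'\ge1$.
\item[(b)] For each $\epsilon>0$, there is an open and dense subset of $\cR$ on
which some instrument satisfies
$(1-\epsilon)w_{\rm LS}\le w_h\le(1+\epsilon)w_{\rm LS}$. It contains every $r$ for
which no nonzero finite signed measure $\nu$ has $\int r(d,\cdot)\,\nu(\mathrm dd)=0$.
\item[(c)] For each nonconstant $u\in L^2(F)$, the set of $r$ for which
$\E[h(W)\mid D]=u(D)$ has a solution $h\in L^2(W)$ is meagre.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Fixing the weights is the same as fixing
$\E[h\mid D]$ up to a constant. So (c) says that the range condition fails
generically for every fixed weighting, including the case $\epsilon=0$ of (b). At
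the exceptional first stages in (a), the strictly increasing function $\phi$ and
the strictly decreasing function $-\phi$ imply the same $\E[Y\mid W]$. Monotone
relevance is thus exactly what is needed for the sign of a strictly monotone effect
to remain identified under small changes of the first stage.

We turn to estimation. Let $\ell=\log N$, fix a constant $c\ge1$, and choose a
margin $\delta=\delta_N$ and a tolerance $\eta=\eta_N$, both positive, with
\begin{equation}\label{eq:tuning}
\delta\to0,\qquad \ell\sqrt N\,\eta\to0,\qquad N\delta\eta/\ell^4\to\infty.
\end{equation}
One choice is $\delta=N^{-1/4}$ and $\eta=N^{-2/3}$. The conditions imply
$\sqrt N\delta\to\infty$ and $\eta/\delta\to0$.

\begin{algorithm}[Convex split-sample IV]\label{algo}
Split the data into $S_1$ and $S_2$, each of size $m=\lceil N/\ell\rceil$, and
$S_3$, of size $n=N-2m$.
\begin{enumerate}
\item On $S_1$, use any method to produce $J\le N$ features $f_j(W)\in[-1,1]$ and a
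weight function $\hat\omega(W)\in[1/c,c]$. Let
$\cH=\{\sum_ja_jf_j:\sum_j|a_j|\le\ell\}$.
\item With hats denoting sample moments on $S_2$, let $\hat h$ maximize
$\widehat{\cov}(h,D)$ over $h\in\cH$ subject to
\begin{equation}\label{eq:program}
\hat Q(h)\equiv\hat\E[\hat\omega\,(h-\hat\E h)^2]\le1,
\qquad
\hat w_h(t)\ge\delta\,\hat v(t)-\eta\quad\text{for all }t.
\end{equation}
\item Let $A$ be the event that \eqref{eq:program} is feasible and
$\hat Q(\hat h)\ge\ell^{-2}$. If $A$ fails, report the interval $\R$. Otherwise run
linear IV on $S_3$, with an intercept and the instrument $\hat h(W)$. Report the
slope $\hat\tau$, its heteroskedasticity-robust standard error $\se$, and the
usual Wald interval.
\end{enumerate}
\end{algorithm}

Step 2 is a convex program, and $t$ indexes at most $m+1$ distinct linear
constraints. On $A$, the target of inference is
\begin{equation}\label{eq:target}
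\tau_N=\frac{\int(w_{\hat h})_+\,g'}{\int(w_{\hat h})_+}.
\end{equation}
It is exactly a convex average of slopes. Its weights depend on $S_1$ and $S_2$
only, and $\hat w_{\hat h}$ estimates them.

The next assumption bounds moments and the variation of $g$. It places no
restriction on the strength or shape of the first stage, and the algorithm does not
use $L$.

\begin{assumption}\label{as:model}
The pair $(P,g)$ belongs to the class $\cP_L$ of pairs that satisfy
\eqref{eq:model}, $\int|g'|\le L$, and almost surely
\[
\E[Y^4\mid W]\le L,\qquad\var(D\mid W)\ge1/L,\qquad\E[\var(Y\mid D,W)\mid W]\ge1/L.
\]
\end{assumption}

\begin{theorem}\label{thm:valid}
For every $L$ and every learning method in step 1,
\[
\sup_{(P,g)\in\cP_L}\ \sup_{x\in\R}\ \Big|P\Big(A,\ \frac{\hat\tau-\tau_N}{\se}\le x\Big)-P(A)\,\Phi(x)\Big|\to0.
\]
In particular, the reported interval covers a convex average of $g'$ with
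asymptotic probability at least its nominal level, uniformly over $\cP_L$.
\end{theorem}

\begin{proof}
Constants below depend only on $c$ and $L$. Lemma~\ref{lem:conc} gives an event
$\mathcal E$, determined by $S_1$ and $S_2$ and of probability tending to one
uniformly, on which every feasible $h$ satisfies
\begin{equation}\label{eq:cert}
w_h\ge\delta v/2-2\eta.
\end{equation}
It suffices to prove convergence to $\Phi$ conditionally, along any sequence of
pairs $(P,g)$ and of realizations of $(S_1,S_2)$ in $A\cap\mathcal E$.

By the same lemma, $1/(C\ell)\le\norm{\hat h-\E\hat h}\le C$. Let $e$ be $\hat h$
centered and scaled to unit norm, and let $\pi=\cov(e,D)=\int w_e$. Since
$\int v=\frac12\E|D-D'|\ge\var D\ge1/L$, \eqref{eq:cert} gives
\[
|e|\le C\ell^2,\qquad w_e\ge-C\ell\eta,\qquad\sqrt n\,\pi\ge\sqrt n\,\delta/C\to\infty.
\]
Let $\beta=\cov(e,Y)/\pi$, $b=(1+\beta^2)^{1/2}$ and
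$R=\{Y-\E Y-\beta(D-\E D)\}/b$. Then $\E[eR]=0$ and $\E[R^4\mid W]\le C$. The
conditional standard deviation of $Y-\beta D$ is at least
$\max\{L^{-1/2},|\beta|L^{-1/2}-L^{1/4}\}$, so $\E[R^2\mid W]\ge1/C$. Hence
$s^2\equiv\E[e^2R^2]\in[1/C,C]$ and $\E[e^4R^4]\le C\ell^4$.

Now take sample moments on $S_3$. Lyapunov's theorem gives
$\sqrt n\,\widehat{\cov}(e,R)/s\Rightarrow\mathcal N(0,1)$, and Chebyshev's
inequality gives $\widehat{\cov}(e,D)/\pi\to_p1$ and $\hat\E[e^2R^2]/s^2\to_p1$.
Therefore
\[
\frac{\hat\tau-\beta}{b}=\frac{\widehat{\cov}(e,R)}{\widehat{\cov}(e,D)}=o_p(1).
\]
Since $D$ is bounded, the fitted residuals divided by $b$ equal $R_i+o_p(1)$,
uniformly in $i$. It follows that
\begin{equation}\label{eq:se}
\se=\frac{bs}{\sqrt n\,\pi}(1+o_p(1)),\qquad\frac{\hat\tau-\beta}{\se}\Rightarrow\mathcal N(0,1).
\end{equation}
Finally, $\int w_e(g'-\beta)=0$ by \eqref{eq:weights}, so
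$(\tau_N-\beta)\int(w_e)_+=\int(w_e)_-(g'-\beta)$. As $\int(w_e)_+\ge\pi$, we get
$|\tau_N-\beta|\le C\ell\eta\,b/\pi$. By \eqref{eq:tuning} this is $o_p(\se)$.
\end{proof}

For the interval to have length of order $N^{-1/2}$, the features need only span one
instrument with a positive margin. For efficiency we use the following
conditions. The first is monotone relevance. The second limits dependence in the
extreme tails of $D$. The last two ask for consistency, at no particular rate.

\begin{assumption}\label{as:learn}
(i) $\kappa>0$. (ii) For some $B<\infty$, $|w_h|\le B\norm h\,v$ for all $h$.
(iii) $\norm{\hat\omega-\omega}\to_p0$. (iv) For every $u$ in the span of
$h^\star$ and $h^\circ$, $\inf_{h\in\cH}\norm{\tilde h-u}\to_p0$.
\end{assumption}

Condition (ii) holds if $(D,W)$ has a bounded density with respect to the product
of its marginals, and hence on all of $\cR$. It also holds if $D$ has atoms at $0$
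and $1$. Condition (iv) holds for every $P$ if the features run through the
indicators of a countable algebra that generates the Borel sets. It also holds for
machine-learned features. Let $\hat p_t\in[0,1]$ be any $L^2$-consistent estimate of
$p_t=P(D>t\mid W)$, and use the features $\hat p_t$, $\hat p_t/(c\hat\omega)$ and
$1/(c\hat\omega)$, with $t$ running through the dyadic rationals. Because
$T\phi=\phi(0)+\int p_t\,\phi'(t)\,dt$ and $p_t$ is right-continuous in $t$, both
$h^\star$ and $h^\circ$ lie in the closed span of the constants and the limits of
these features.

\begin{theorem}\label{thm:rate}
Fix $(P,g)\in\cP_L$.
\begin{enumerate}
\item[(a)] Suppose that for some $\lambda>0$, with probability tending to one,
$\cH$ contains an $h$ with $\norm{\tilde h}\le1$ and margin $\lambda$. Then
$P(A)\to1$ and $\se=O_p(N^{-1/2})$.
\item[(b)] Under Assumption~\ref{as:learn}, $P(A)\to1$ and
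$\norm{\hat h-\E\hat h-h^\star/\sqrt{I_\omega}}\to_p0$. Moreover,
$\tau_N\to_p\tau^\star\equiv\int w_{h^\star}g'/I_\omega$, $N\se^2\to_pV$, and
\[
\sqrt N(\hat\tau-\tau_N)\Rightarrow\mathcal N(0,V),\qquad
V=\frac{\E\big[h^{\star2}\{Y-\E Y-\tau^\star(D-\E D)\}^2\big]}{I_\omega^2}.
\]
If $g$ is linear and $\omega=\sigma^2$, then $V=1/I_{\sigma^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on $\mathcal E$. By Lemma~\ref{lem:conc}, any $h\in\cH$ with margin
$2\delta$ satisfies the weight constraints, and the sample objective and $\hat Q$
are uniformly within $o(1)$ of their population values.

(a) The instrument $h/(2\sqrt c)$ is eventually feasible. So
$\cov(\hat h,D)\ge\lambda/(2\sqrt cL)-o(1)$. Thus $\norm{\hat h-\E\hat h}$ and $\pi$
are bounded away from zero, $A$ holds, and $\beta$ is bounded. Apply \eqref{eq:se}.

(b) Let $e^\star=h^\star/\sqrt{I_\omega}$, and for $\epsilon>0$ let
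$u_\epsilon=(e^\star+\epsilon h^\circ)/(1+2\epsilon\sqrt c)$. This instrument has a
positive margin, and $\norm{u_\epsilon}_\omega<1$. By (iv), some centered element of
$\cH$ converges to $u_\epsilon$. By (ii) it retains half the margin. By (iii) and
boundedness, $\norm{(\hat\omega-\omega)u}\to_p0$ for each fixed $u\in L^2$. So this
element is feasible with probability tending to one. Write $\bar h=\hat h-\E\hat h$.
Letting $\epsilon\to0$ gives
\[
\cov(\bar h,D)\ge\sqrt{I_\omega}-o_p(1),\qquad\E[\hat\omega\bar h^2]\le1+o_p(1),
\]
and in particular $P(A)\to1$. For a fixed member $\phi_k$ of a minimizing sequence,
\eqref{eq:cert} gives
\[
\langle\bar h,T\phi_k/\omega\rangle_\omega=\cov(\bar h,D)+\int w_{\hat h}(\phi_k'-1)\ge\cov(\bar h,D)-o(1).
\]
Since $\norm{\bar h}$ is bounded and $T\phi_k/\omega\to h^\star$, we obtain
$\langle\bar h,e^\star\rangle_\omega\ge1-o_p(1)$. The same holds with $\hat\omega$
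in place of $\omega$. Hence $\E[\hat\omega(\bar h-e^\star)^2]\le1-2+1+o_p(1)$, so
$\bar h\to e^\star$ in $L^2$. The weights then converge uniformly, so $\tau_N$ and
$\beta$ converge to $\tau^\star$. The remaining claims follow from \eqref{eq:se},
the bound on conditional moments, Theorem~\ref{thm:valid}, and $n/N\to1$.
\end{proof}

Theorem~\ref{thm:dual} compares $h^\star$ only with other instruments. We now
compare it with all procedures. Call an upper confidence bound $\bar\tau_N$
\emph{honest} at level $1-\alpha$ if, for every $L$,
\[
\liminf_{N\to\infty}\ \inf_{(P,g)\in\cP_L}P\big(\bar\tau_N\ge\operatorname*{ess\,inf}g'\big)\ge1-\alpha.
\]
Any bound that is uniformly valid for some convex average of slopes is honest,
whatever the weights. By Theorem~\ref{thm:valid}, so is $\hat\tau+z_\alpha\se$,
where $z_\alpha=\Phi^{-1}(1-\alpha)$ and the bound is $+\infty$ off $A$. Lower
bounds are symmetric. We compare procedures at linear $g$, where all convex
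averages coincide.

\begin{theorem}\label{thm:lower}
Let $(P,g)\in\cP_L$, with $g$ linear with slope $\tau$. Let $\bar\tau_N$ be honest
at level $1-\alpha$, and let $x>0$.
\begin{enumerate}
\item[(a)] We have
\[
\limsup_{N\to\infty}P\big(\bar\tau_N<\tau+x/\sqrt N\big)\le\Phi\big(x\sqrt{I_{\sigma^2}}-z_\alpha\big).
\]
Under Assumption~\ref{as:learn} with $\omega=\sigma^2$, Algorithm~\ref{algo}
attains this bound for all $x$ at once.
\item[(b)] Suppose $(D,W)$ has a bounded positive density with respect to the
product of its marginals. If some bounded monotone $\psi$ has $\psi(D)$
nondegenerate and $T\psi$ constant, the limit superior is at most $\alpha$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Say that $\sqrt N$ inference is possible at such a
$P$ if there are honest upper and lower bounds within $O_p(N^{-1/2})$ of $\tau$.

\begin{corollary}\label{cor:iff}
Consider laws that satisfy Assumption~\ref{as:model} with a linear $g$.
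\begin{enumerate}
\item[(a)] Let $D$ have atoms at $0$ and $1$, and let $(D,W)$ have a bounded
positive density with respect to the product of its marginals. Then $\sqrt N$
inference is possible if and only if no nondegenerate monotone function of $D$ is
mean independent of $W$.
\item[(b)] Let $r\in\cR$. Then $\sqrt N$ inference is possible at all first stages
in some neighborhood of $r$ if and only if $\kappa>0$ at $r$.
\end{enumerate}
In both cases one fixed version of Algorithm~\ref{algo} achieves it.
\end{corollary}

\begin{proof}
For sufficiency, take $\hat\omega=1$ and the indicator features above, and use
Theorems~\ref{thm:dual}(c), \ref{thm:generic}(a), \ref{thm:valid} and
\ref{thm:rate}(b). Necessity in (a) is Theorem~\ref{thm:lower}(b). In (b), if
$\kappa=0$ then by Theorem~\ref{thm:generic}(a) every neighborhood contains a first
stage with $I_{\sigma^2}=0$, to which Theorem~\ref{thm:lower}(a) applies.
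\end{proof}

\subsection{Exogenous covariates}

Chen, Chen and Lewis (2020) warn that, when covariates $X$ enter the second stage
linearly, a flexible first stage can draw identification from nonlinear functions
of $X$. We avoid this by leaving the role of $X$ unrestricted:
\[
Y=g(D,X)+U,\qquad\E[U\mid W,X]=0.
\]
The weights now depend on $(t,x)$, so they cannot be checked by sample averages. A
margin still helps, because it makes the negative part of the weights quadratic in
the estimation error.

Fix a bounded feature vector $f(W,X)\in\R^J$, a radius $K$, and a profile
$q:(0,1)\to(0,1]$. Natural choices are $q(t)=t(1-t)$ for a continuous treatment and
$q=1$ for a discrete one. Let $\gamma(t,x)=\cov(f,\one\{D>t\}\mid X=x)$. On half of
the sample, compute an estimate $\hat\gamma$, and uniformly bounded estimates
$\hat f,\hat y,\hat d$ of $\E[f\mid X]$, $\E[Y\mid X]$, $\E[D\mid X]$. For each $x$,
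let $\hat a(x)$ be a measurable minimizer of
\[
\int\frac{\big(q(t)-a^\top\hat\gamma(t,x)\big)_+^2}{q(t)}\,dt\quad\text{over }|a|\le K.
\]
Retain $x$ if the minimum is at most $\eta$, and otherwise reset $\hat a(x)=0$. On
the other half, regress $Y-\hat y(X)$ on $D-\hat d(X)$ by IV, without an intercept,
using $\hat h=\hat a(X)^\top(f-\hat f(X))$. Call the slope $\hat\tau$ and its robust
standard error $\se$. With $w(t,x)=\hat a(x)^\top\gamma(t,x)$, the target is
\[
\tau_N=\frac{\E\int w(t,X)_+\,\partial_tg(t,X)\,dt}{\E\int w(t,X)_+\,dt}.
\]
Here and below, expectations hold the first half of the sample fixed. Each weight
is a covariance given $X$, so variation in $X$ alone contributes nothing.

\begin{assumption}\label{as:cov}
\begin{enumerate}
\item[(i)] Each $g(\cdot,x)$ is $L$-Lipschitz, $\E[Y^4\mid W,X]\le L$, and
$\E[\var(Y\mid D,W,X)\mid W,X]\ge1/L$.
\item[(ii)] The set $\mathcal X_0$ of $x$ for which some $|a|\le K$ satisfies
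$a^\top\gamma(\cdot,x)\ge q$ has positive probability.
\item[(iii)] $\sqrt N\eta\to0$ and $\E\rho(X)=o_p(\eta)$, where
$\rho(x)=\int|\hat\gamma(t,x)-\gamma(t,x)|^2/q(t)\,dt$.
\item[(iv)] $\norm{\hat f-\E[f\mid X]}\,\big(\norm{\hat y-\E[Y\mid X]}+\norm{\hat d-\E[D\mid X]}\big)=o_p(N^{-1/2})$.
\end{enumerate}
\end{assumption}

Condition (ii) asks that the features have a margin in some subpopulation, which
need not be known. Conditions (iii) and (iv) are rate requirements of the kind used
in double machine learning (Chernozhukov et al., 2018). They concern conditional
means of observed variables, and no inverse problem is involved.

\begin{theorem}\label{thm:cov}
Under Assumption~\ref{as:cov}, $\se=O_p(N^{-1/2})$ and
$(\hat\tau-\tau_N)/\se\Rightarrow\mathcal N(0,1)$.
\end{theorem}

\begin{proof}
For a retained $x$, put $u=(q-\hat a^\top\hat\gamma)_++K|\hat\gamma-\gamma|$. Then
$w\ge q-u$ and $\int u^2/q\le2\eta+2K^2\rho(x)$. The inequalities
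$u-q\le u^2/(4q)$ and $q-u\ge q/2-u^2/(2q)$ give
\[
\int w_-\le\tfrac12\big(\eta+K^2\rho(x)\big),\qquad
\int w\ge\tfrac12\int q-\eta-K^2\rho(x).
\]
For other $x$, $w=0$. A point of $\mathcal X_0$ is retained whenever
$K^2\rho(x)\le\eta$. By (iii) and Markov's inequality, the retained set has
probability at least $P(\mathcal X_0)-o_p(1)$. Hence
\[
\E\int w_-=o_p(N^{-1/2}),\qquad\pi\equiv\E\int w\ge\tfrac12P(\mathcal X_0)\int q-o_p(1).
\]
Conditioning on $X$ and using (iv),
\[
\E[\hat h(Y-\hat y)]=\E\cov(\hat h,Y\mid X)+o_p(N^{-1/2})=\E\int w\,\partial_tg+o_p(N^{-1/2}),
\]
and likewise $\E[\hat h(D-\hat d)]=\pi+o_p(N^{-1/2})$. Let
$\xi=\hat h\{Y-\hat y-\tau_N(D-\hat d)\}$. Since $|\tau_N|\le L$,
\[
|\E\xi|\le2L\,\E\int w_-+o_p(N^{-1/2})=o_p(N^{-1/2}).
\]
By (i), $\E\xi^4$ is bounded and $\E\xi^2\ge\norm{\hat h}^2/L\ge\pi^2/L$. On the
second half, $\hat\tau-\tau_N=\hat\E\xi/\hat\E[\hat h(D-\hat d)]$. Lyapunov's theorem
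applies to the numerator, and the denominator is $\pi+o_p(1)$. The sample mean of the
squared fitted moments is $\E\xi^2+o_p(1)$, because $\hat\tau-\tau_N\to_p0$. The
result follows.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{A sign reversal and its repair.}
Let $W_1,W_2$ be independent fair signs, and let $D\in\{0,\frac12,1\}$ with
\[
P(D>0\mid W)=\tfrac23+\tfrac1{15}(2W_1+W_2),\qquad P(D=1\mid W)=\tfrac13-\tfrac1{15}W_1.
\]
Then $\E[D\mid W]=\frac12+(W_1+W_2)/30$. TSLS and any consistent learner of
$\E[D\mid W]$ put weights $(\frac32,-\frac12)$ on the two slopes of $g$. If the
slopes are $1$ and $4$, both converge to $-\frac12$. A transformation $\phi$ with
slopes $s_1,s_2\ge1$ has $\var(T\phi)=\{(2s_1-s_2)^2+s_1^2\}/900$, which is smallest
at $(1,2)$. So with $\omega=1$ we have $h^\star=W_2/30$, the weights are $(1,0)$, and
Algorithm~\ref{algo} converges to $1$. When $g$ is linear and the errors are
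homoskedastic, this protection doubles the variance. By Theorem~\ref{thm:lower}, no
honest procedure pays less.

\paragraph{When is convexity free?}
Chamberlain's instrument for the slope is $(\E[D\mid W]-a)/\sigma^2$, with $a$ chosen
to give it mean zero. If it is convex, it equals $h^\star$ and nothing is lost. By
Chebyshev's association inequality, this happens when the conditional laws of $D$ are
totally ordered by stochastic dominance. It always happens for a binary treatment.
Algorithm~\ref{algo} therefore departs asymptotically from the estimator of Chen,
Chen and Lewis (2020) only when the latter has negative weights.

\paragraph{Ill-posedness and testability.}
If $\kappa>0$, every monotone $\psi\in L^2(F)$ satisfies
\[
\E|\psi(D)|\le|\E\psi(D)|+\E|\psi(D)-\psi(D')|\le(1+2/\kappa)\norm{T\psi}.
\]
For a monotone function, the $L^1$ norm controls the uniform norm on intervals in the
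interior of the support. This gives the inequality in Theorem 1 of the preprint
version of Chetverikov and Wilhelm (2017). Their Remark 1 asks whether it can be
obtained without a stochastically monotone first stage. By
Theorem~\ref{thm:generic}, it holds on an open and dense set of first stages.
Completeness cannot be tested (Canay, Santos and Shaikh, 2013). In contrast, the
property that our inference uses is \eqref{eq:cert}, and the data certify it.

\paragraph{What is not claimed.}
The rate $\sqrt N$ refers to $\tau_N$, whose weights are learned. We claim only
consistency for its limit $\tau^\star$, and efficiency only at linear $g$ and without
covariates. Genericity does not make $\kappa$ large, and the interval will be wide
when $I_{\sigma^2}$ is small. For a continuous treatment, we prove necessity of
$\kappa>0$ on neighborhoods and not at each single law. Finally, the error in
\eqref{eq:model} is additive. Weights on unobserved response types are not functions
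of the law of $(D,W)$ in general, and our constraints do not address them.

\section{Conclusion}

A linear second stage need not be a linearity assumption. Under monotone relevance,
which holds generically and whose consequences can be checked, a learned instrument
makes linear IV estimate a convex average of structural slopes at the parametric
rate. The best instrument predicts the least predictable transformation of the
treatment with slope at least one, and the explained variance of that transformation
is the information bound. As in the linear model, a consistent learner is enough to
attain it.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{Journal of Econometrics}, 199.
\item Angrist, J., Graddy, K. and Imbens, G. (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. \emph{Review of Economic Studies}, 67.
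\item Angrist, J. and Imbens, G. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. \emph{Journal of the American Statistical Association}, 90.
\item Armstrong, T. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Canay, I., Santos, A. and Shaikh, A. (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica}, 81.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34.
\item Chen, J., Chen, D. L. and Lewis, G. (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.
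\item Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.
\item Chetverikov, D. and Wilhelm, D. (2017). Nonparametric instrumental variable estimation under monotonicity. \emph{Econometrica}, 85. Preprint arXiv:1507.05270.
\item Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96.
\item Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.
\item Escanciano, J. C. and Li, W. (2021). Optimal linear instrumental variables approximations. \emph{Journal of Econometrics}, 221.
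\item Hines, O., Diaz-Ordaz, K. and Vansteelandt, S. (2026). Parameterizing the effect of a continuous treatment using average derivative effects. \emph{Biometrika}, 113.
\item Hubbard, A., Kherad-Pajouh, S. and van der Laan, M. (2016). Statistical inference for data adaptive target parameters. \emph{International Journal of Biostatistics}, 12.
\item Koles\'ar, M. and Plagborg-M{\o}ller, M. (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. \emph{Journal of Business \& Economic Statistics}, 43.
\item Lin, S. and Syrgkanis, V. (2026). Policy improvement with terrible but valid instruments. arXiv:2611.38506.
\item Lochner, L. and Moretti, E. (2015). Estimating and testing models with many treatment levels and limited instruments. \emph{Review of Economics and Statistics}, 97.
\item Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. \emph{Journal of Econometrics}, 161.
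\item Severini, T. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170.
\item Yitzhaki, S. (1996). On using linear regressions in welfare economics. \emph{Journal of Business \& Economic Statistics}, 14.
\item Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
\end{list}}

\appendix
\section{Technical lemmas and proofs}

\begin{lemma}\label{lem:conc}
Under \eqref{eq:tuning}, there is an event $\mathcal E$ whose probability given $S_1$
tends to one, uniformly over laws and features, on which for all $h\in\cH$ and all $t$,
\begin{align}
|\hat w_h(t)-w_h(t)|+\delta|\hat v(t)-v(t)|&\le\delta v(t)/2+\eta,\label{eq:c1}\\
|\hat Q(h)-\E[\hat\omega\tilde h^2]|+|\widehat{\cov}(h,D)-\cov(h,D)|&\le\ell^{-3}.\label{eq:c2}
\end{align}
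On $\mathcal E$, every $h\in\cH$ that satisfies the weight constraints in
\eqref{eq:program} satisfies \eqref{eq:cert}, and every $h\in\cH$ with margin
$2\delta$ satisfies those constraints.
\end{lemma}

\begin{proof}
Condition on $S_1$. On an extended probability space write $D=F^{-1}(Z)$ with $Z$
uniform, so that $\{D>t\}=\{Z>F(t)\}$. Let $f$ range over the constant $1$ and the
positive and negative parts of the features. Let $H$ range over the events $\{Z>u\}$
and $\{Z\le u\}$. For $u\in\{0,1/m,\dots,1\}$ there are $O(N^2)$ pairs $(f,H)$, and
$\var(f\one_H)\le P(H)$. Bernstein's inequality and a union bound give, with
probability $1-O(1/N)$,
\[
|(\hat\E-\E)f\one_H|\le C\Big(\sqrt{P(H)\ell/m}+\ell/m\Big)\quad\text{for all such pairs.}
\]
Both $\hat\E f\one_H$ and $\E f\one_H$ are monotone in $u$, and the latter changes by
at most $1/m$ between grid points. So the bound holds for all $u$, with a larger $C$.

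Given $t$, let $H$ be the less likely of $\{D>t\}$ and $\{D\le t\}$. Then
$P(H)\le2v(t)$, $v(t)=P(H)(1-P(H))$, and $w_f(t)=\pm(\E f\one_H-\E f\,P(H))$. The two
identities also hold for sample moments. Summing over coefficients, the left side of
\eqref{eq:c1} is at most
\[
C\ell\Big(\sqrt{v(t)\ell/m}+\ell/m\Big)\le\frac{\delta v(t)}2+\frac{C'\ell^3}{m\delta}\le\frac{\delta v(t)}2+\frac{C'\ell^4}{N\delta}.
\]
The last term is $o(\eta)$ by \eqref{eq:tuning}. For \eqref{eq:c2}, apply Hoeffding's
inequality to the $O(N^2)$ bounded variables $\hat\omega f_jf_k$, $\hat\omega f_j$,
$\hat\omega$, $f_jD$, $f_j$ and $D$. With probability $1-O(1/N)$ the left side is at
most $C\ell^2\sqrt{\ell/m}=o(\ell^{-3})$. The final two claims follow from
\eqref{eq:c1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We use the continuous version $\E[h\mid D=d]=\int h(w)r(d,w)\,P_W(\mathrm dw)$. If
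$s(d)$ and $b(w)$ are continuous with mean zero, then $r+sb$ has the same marginals as
$r$. It lies in $\cR$ when $sb$ is uniformly small. All perturbations below have this
form.

(b) Let $O_\zeta$ be the set of $r$ for which some $h$ has
$\sup_d|\E[h\mid D=d]-d|<\zeta$. It is open, because the same $h$ works for nearby $r$.
For this $h$, $|w_h-w_{\rm LS}|\le2\zeta v$. Considering $t\ge\E D$ and $t<\E D$
separately shows that $\E[D\mid D>t]-\E[D\mid D\le t]\ge\frac12\E|D-\E D|$. So
$w_{\rm LS}\ge\frac12\E|D-\E D|\,v$, and for small $\zeta$ the weights are within a
factor $1\pm\epsilon$ of $w_{\rm LS}$. If no nonzero signed measure annihilates $r$,
the functions $\E[h\mid D=\cdot\,]$ are dense in $C[0,1]$ by the Hahn--Banach and Riesz
theorems. So such an $r$ lies in $O_\zeta$.

To see that $O_\zeta$ is dense, fix $r$ and a small $\theta>0$. The support of $W$ is
infinite and compact, so it contains distinct points arbitrarily close together. Take
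small disjoint closed balls $B_0,B_1$ around two such points, and put
$h_0=\one_{B_0}/P(B_0)-\one_{B_1}/P(B_1)$. By uniform continuity of $r$, we can arrange
that $e(d)=\E[h_0\mid D=d]$ satisfies $|e|\le\theta$. Choose a continuous $b$ with mean
zero and $|b|\le1$ that is constant on each ball and larger by one on $B_0$. Then
$\E[h_0b]=1$. The density
\[
r'(d,w)=r(d,w)+\{\theta(d-\E D)-e(d)\}\,b(w)
\]
is within $2\theta$ of $r$. Under it, $\E[h_0/\theta+\E D\mid D=d]=d$. So
$r'\in O_\zeta$.

(a) By (b) with $\epsilon=1/2$ and Theorem~\ref{thm:dual}(b), $\{\kappa>0\}$ is dense.
It is open, because replacing $r$ by $r'$ changes $w_h/v$ by at most
$2\norm h\sup|r-r'|$.

Suppose $\kappa=0$. Take $\psi_k\in\cM$ with $\E\psi_k=0$, $G(\psi_k)=1$ and
$\norm{T\psi_k}\to0$. Since $\E|\psi_k|\le2$, the functions
$T\psi_k(w)=\int\psi_k(d)r(d,w)\,F(\mathrm dd)$ are bounded and equicontinuous. By the
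Arzel\`a--Ascoli theorem they tend to zero uniformly on the support of $W$. Put
$\phi_k(d)=\psi_k(d)+(d-\E D)/k$. Then $T\phi_k\to0$ uniformly, and
$\E|\phi_k|\ge G(\phi_k)\ge1$. So there is a continuous $s_k$ with mean zero,
$|s_k|\le2$ and $\E[s_k\phi_k]\ge1/2$. The densities
\[
r_k(d,w)=r(d,w)-s_k(d)\,T\phi_k(w)/\E[s_k\phi_k]
\]
converge to $r$. Under $r_k$, the function $k\phi_k$ has conditional mean zero given
$W$, and its slope is at least one.

(c) If $u$ has no continuous version, the set is empty. Otherwise take $u$ continuous.
The set is the union over integers $M$ of the sets $C_M$ on which a solution with
$\norm h\le M$ exists. Each $C_M$ is closed, by weak compactness of balls in $L^2(W)$.
Fix $r$. Since $u$ is nonconstant, there are arbitrarily close $d_0,d_1$ with
$u(d_0)\ne u(d_1)$. Choose a continuous $s$ with mean zero, $|s|\le1$ and
$s(d_0)-s(d_1)=1$. The density
\[
r'(d,w)=r(d,w)-s(d)\{r(d_0,w)-r(d_1,w)\}
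\]
is arbitrarily close to $r$ and satisfies $r'(d_0,\cdot)=r'(d_1,\cdot)$. Under $r'$,
every $\E[h\mid D=\cdot\,]$ takes the same value at $d_0$ and $d_1$, so it differs from
$u$. Hence $C_M$ is nowhere dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat both parts together. In (a), set $\Lambda=0$ and $\psi=\psi_N=0$. In (b), fix
$\Lambda>0$ and normalize $\psi$ to be nondecreasing with $T\psi=0$. Choose uniformly
bounded $\psi_N\in\cM$ with $\E|\psi_N(D)-\psi(D)|\le1/N$. Since the density is bounded,
$\E[\,|\psi_N(D)-\psi(D)|\mid W]\le C/N$.

Let $U_\Lambda=U-\Lambda\psi(D)$. It has conditional mean zero and bounded conditional
fourth moments, and $\sigma_\Lambda^2\equiv\E[U_\Lambda^2\mid W]\ge1/L$. Let $k$ be
$U_\Lambda$ clipped to $[-M,M]$ and then centered given $W$. Put
$\gamma=\E[kU_\Lambda\mid W]$. Then $\E[k^2\mid W]\le\sigma_\Lambda^2$ and
$\gamma\ge\sigma_\Lambda^2-C/M^2$, which is bounded away from zero for large $M$.

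Fix $\phi\in\cM$ with $\phi'\ge1$, and define
\[
g_N=g+\Lambda\psi_N+\frac{x\phi}{\sqrt N},\quad U_N=Y-g_N(D),\quad
b_N(W)=-\frac{\E[U_N\mid W]}{\E[kU_N\mid W]},\quad\frac{dP_N}{dP}=1+b_Nk.
\]
Then $\sqrt Nb_N\to x\,T\phi/\gamma$ uniformly. So for large $N$, $P_N$ is a probability
law whose density lies in $[1/2,2]$, and it has the same marginal for $W$ as $P$. By
construction, $U_N$ has conditional mean zero under $P_N$. Hence $(P_N,g_N)\in\cP_{L'}$
for some $L'$ that does not depend on $N$. Since $g_N'\ge\tau+x/\sqrt N$, honesty gives
\[
\limsup_N P_N\big(\bar\tau_N<\tau+x/\sqrt N\big)\le\alpha.
\]
The variable $b_Nk$ has mean zero under $P$ and is uniformly $O(N^{-1/2})$. A Taylor
expansion and the central limit theorem show that, under $P$, the log likelihood ratio of
the sample converges to $\mathcal N(-x^2\mathcal J/2,\,x^2\mathcal J)$, where
$\mathcal J=\E[(T\phi)^2k^2/\gamma^2]$. By the Neyman--Pearson lemma,
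\[
\limsup_N P\big(\bar\tau_N<\tau+x/\sqrt N\big)\le\Phi\big(x\sqrt{\mathcal J}-z_\alpha\big).
\]
Letting $M\to\infty$, we may replace $\mathcal J$ by $\E[(T\phi)^2/\sigma_\Lambda^2]$.

For (a), take the infimum over $\phi$. Attainment follows from
Theorem~\ref{thm:rate}(b), since $\tau_N=\tau$ and $V=1/I_{\sigma^2}$. For (b), the
density is positive, so $\var(\psi(D)\mid W)>0$ almost surely. Thus
$\sigma_\Lambda^2\to\infty$ almost surely as $\Lambda\to\infty$. Since
$\sigma_\Lambda^2\ge1/L$, dominated convergence gives
$\E[(T\phi)^2/\sigma_\Lambda^2]\to0$, and the bound tends to $\Phi(-z_\alpha)=\alpha$.
\end{proof}

\end{document}
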